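# Convergence of Lipschitz Regularizations of Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

Borwein and Vanderwerff showed that, for sequences of convex functions on a separable Banach space, pointwise convergence of Lipschitz regularizations, Wijsman convergence of epigraphs, and a pair of conditions of Attouch–Beer type are equivalent. We extend this theorem to nets of arbitrary proper lower semicontinuous functions with a convex limit, on any Banach space. Two changes are needed. A growth bound, automatic in the convex case, is added, and the dual condition is tested on bounded sets with a functional that may depend on the point. This dependence can always be removed exactly when the dual norm is $w^*$-Kadec. For the box norm on $X\times\mathbb R$, we also characterize the nonconvex limits, among those decreasing at most linearly, at which the regularizations still describe Wijsman convergence. They include every such function whose infima over concentric balls are convex in the radius, and there are no others precisely when $X$ is octahedral.

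## INTRODUCTION

Let $X$ be a nonzero real Banach space. We write $\mathcal L(X)$ for the proper lower semicontinuous functions from $X$ to $(-\infty,+\infty]$, and $\Gamma(X)$ for the convex ones. For $g\in\mathcal L(X)$ and $\mu>0$, the *Lipschitz regularization*
$$g(x,\mu)=\inf\{g(z)+\mu\|x-z\|:z\in X\}$$
is either identically $-\infty$ or finite and $\mu$-Lipschitz. Put $\mu^*(g)=\inf\{\mu>0:g(0,\mu)>-\infty\}$. For $g\in\Gamma(X)$ this number equals $d(0,\operatorname{dom}g^*)$.

Throughout, $\{f_\alpha\}$ is a net in $\mathcal L(X)$, and its prospective limit $f\in\mathcal L(X)$ satisfies $\mu^*:=\mu^*(f)<\infty$. Our subject is the condition

**(R)** $f_\alpha(x,\mu)\to f(x,\mu)$ for all $x\in X$ and $\mu>\mu^*$.

We compare it with a convergence of sets. Given an equivalent norm on $X\times\mathbb R$, we say that $f_\alpha$ *converges Wijsman* to $f$ if $d(Q,\operatorname{epi}f_\alpha)\to d(Q,\operatorname{epi}f)$ for every $Q\in X\times\mathbb R$. The standard choice is the *box norm* $\max\{\|x\|,|t|\}$.

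Following work of Azé and of Beer (see [Be2, BV2]), Borwein and Vanderwerff [BV2, Theorem 4.1] treated sequences in $\Gamma(X)$ with $X$ separable. They proved that (R) is equivalent to Wijsman convergence for all norms they call compatible. It is also equivalent to two conditions, $(\mathrm{AB}_1)$ and $(\mathrm{AB}_2^*)$, modelled on the description of slice convergence by Attouch and Beer [AB]. By separable reduction they extended the first equivalence to nets in $\Gamma(X)$ for general $X$, using separably compatible norms [BV2, Theorem 4.3].

Related $w^*$-duality theorems in weakly compactly generated spaces are due to Zagrodny [Za], Fitzpatrick and Lewis [FL], and Correa, Pérez-Aros and Santander [CPS]. In all of these results the approximating functions or sets are convex. For nonconvex functions, Lassonde [La] describes Wijsman convergence by means of infima over balls, and we will use that description. Our aim is to find out how much convexity the Borwein–Vanderwerff theorem needs.

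One obstacle is elementary. On $\mathbb R$, let $f=0$, and let $f_n$ vanish except for $f_n(n)=-n$. Wijsman convergence holds and (R) fails. We therefore isolate the following consequence of (R):

**(G)** $\liminf_\alpha f_\alpha(0,\mu)>-\infty$ for all $\mu>\mu^*$.

Our main result (Theorem 4.1) says that if the limit is convex, then, with (G) taken into account, neither convexity of the $f_\alpha$ nor separability is needed. The dual condition has to be reformulated, since a nonconvex function need not have good affine minorants. We allow the approximating functional to depend on the point at which it is tested. For convex nets (G) is superfluous and the original form of the dual condition returns (Corollary 4.2). For general nets the dependence on the point is avoidable exactly when the dual norm is $w^*$-Kadec (Corollary 4.3). Our class of norms on $X\times\mathbb R$ is the largest possible (Remark 4.4). We also show that a compatible norm need not be separably compatible (Example 4.5), which was left undecided in [BV2].

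The last section drops convexity of the limit. For the box norm, Theorem 5.1 gives a necessary and sufficient condition on $f$ for (R) to be equivalent to Wijsman convergence together with (G). The condition holds whenever $r\mapsto\inf_{B(x,r)}f$ is convex for each $x$. It reduces to this property exactly in octahedral spaces, and it holds for every $f$ exactly in finite dimensions (Theorem 5.2). If (R) is to imply Wijsman convergence for all the norms of Theorem 4.1, then a weakly lower semicontinuous limit must be convex when $X$ is an infinite-dimensional Hilbert space, $L_p[0,1]$ with $1<p<\infty$, or $\ell_p$ with $1<p\le2$. This is false in $\ell_p$ for $2<p<\infty$ (Theorem 5.3).

We use $B(x,r)$ for closed balls, $B_R$ for $B(0,R)$, and $B_X$, $S_X$ for the unit ball and sphere. The symbols $g^*$, $\partial g$ and $\delta_C$ denote the conjugate, the convex subdifferential and the indicator function. For sets, $d(A,B)=\inf\{\|a-b\|:a\in A,\ b\in B\}$. A dual norm is *$w^*$-Kadec* if the $w^*$ and norm topologies coincide on its unit sphere.

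## 1. PRELIMINARY LEMMAS

Nothing in this section uses convexity. The *profile* of $g\in\mathcal L(X)$ at $x$ is the nonincreasing function
$$m_g(x,r)=\inf\{g(z):\|z-x\|\le r\},\qquad r\ge0 .$$
Directly from the definitions,
$$g(x,\mu)=\inf_{r\ge0}\{m_g(x,r)+\mu r\}.\tag{1.1}$$
We split Wijsman convergence into two conditions.

**(U)** $d(P,\operatorname{epi}f_\alpha)\to0$ for every $P\in\operatorname{epi}f$.

**(L)** $\liminf_\alpha m_{f_\alpha}(x,r)\ge m_f(x,s)$ whenever $x\in X$ and $0<r<s$.

Condition (U) does not depend on the norm of $X\times\mathbb R$. Approximating points of $\operatorname{epi}f$, one sees that it implies
$$\limsup_\alpha d(W,\operatorname{epi}f_\alpha)\le d(W,\operatorname{epi}f),\qquad \limsup_\alpha f_\alpha(x,\mu)\le f(x,\mu)\tag{1.2}$$
for all nonempty $W\subset X\times\mathbb R$, $x\in X$ and $\mu>0$. For sequences, the first lemma is essentially [La, Theorem 4.1].

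**Lemma 1.1.** *Wijsman convergence for the box norm is equivalent to* (U) *and* (L).

*Proof.* For the box norm, $g\in\mathcal L(X)$ and $r>0$, we have
$$d((x,t),\operatorname{epi}g)>r\ \Longrightarrow\ m_g(x,r)\ge t+r\ \Longrightarrow\ d((x,t),\operatorname{epi}g)\ge r.\tag{1.3}$$
Assume Wijsman convergence. Then (U) is clear. Let $0<r<s$ and $u<m_f(x,s)$, and choose $r'\in(r,s]$ with $u+r'-r\le m_f(x,s)$. By (1.3), $d((x,u-r),\operatorname{epi}f)\ge r'$. Hence eventually $d((x,u-r),\operatorname{epi}f_\alpha)>r$, and so $m_{f_\alpha}(x,r)\ge u$. This is (L).

Conversely, assume (U) and (L), and let $0<r<s<d((x,t),\operatorname{epi}f)$. Then $m_f(x,s)\ge t+s$, so eventually $m_{f_\alpha}(x,r)\ge t+r$ and $d((x,t),\operatorname{epi}f_\alpha)\ge r$. Now use (1.2). ∎

Part (a) of the next lemma is proved as in [BV2, Proposition 1.5].

**Lemma 1.2.** (a) (R) *implies* (U) *and* (G).

(b) (U), (L) *and* (G) *together imply* (R).

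*Proof.* (a) Only (U) needs proof. Fix $(x,t)\in\operatorname{epi}f$, $\varepsilon>0$ and $\lambda>\mu^*$, and put $b=f(x,\lambda)-1$. Choose $\mu>\lambda$ with $t+\varepsilon-b\le(\mu-\lambda)\varepsilon$. Eventually $f_\alpha\ge b-\lambda\|\cdot-x\|$ and there is a $z$ with $f_\alpha(z)+\mu\|z-x\|<t+\varepsilon$. These inequalities give $\|z-x\|\le\varepsilon$ and $(z,t+\varepsilon)\in\operatorname{epi}f_\alpha$.

(b) Fix $x\in X$ and $\mu>\lambda>\mu^*$. By (G) there is a $b\in\mathbb R$ with $f_\alpha\ge b-\lambda\|\cdot-x\|$ eventually. Choose $R>0$ with $b+(\mu-\lambda)R\ge f(x,\mu)$. Then eventually
$$f_\alpha(z)+\mu\|z-x\|\ge f(x,\mu)\quad\text{whenever }\|z-x\|\ge R.$$
Let $h=R/k$ with $k\in\mathbb N$. By (L) and (1.1), eventually
$$m_{f_\alpha}(x,jh)\ge f(x,\mu)-\mu(j+1)h-h\qquad(j=1,\dots,k).$$
If $(j-1)h\le\|z-x\|\le jh$, this yields $f_\alpha(z)+\mu\|z-x\|\ge f(x,\mu)-(2\mu+1)h$. As $k$ is arbitrary, $\liminf_\alpha f_\alpha(x,\mu)\ge f(x,\mu)$, and (1.2) completes the proof. ∎

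It remains to decide when (R) implies (L). By a *cone under $f$* we mean a function
$$c(z)=a-\mu\|z-x\|,\qquad\text{where }x\in X,\ \mu>\mu^*,\ a<f(x,\mu).$$
Consider the following covering property of $f$.

**(C)** Whenever $x\in X$, $0<r<s$ and $t<m_f(x,s)$, there are finitely many cones $c_1,\dots,c_k$ under $f$ with $\max_ic_i\ge t$ on $B(x,r)$.

**Proposition 1.3.** *Suppose $f$ satisfies* (C). *Then* (R) *holds if and only if* (G) *holds and $f_\alpha$ converges Wijsman to $f$ for the box norm.*

*Proof.* If (R) holds and $c$ is a cone under $f$, then $c\le f_\alpha$ eventually. Thus (R) and (C) imply (L). The rest follows from Lemmas 1.1 and 1.2. ∎

## 2. REGULARIZATIONS AND WIJSMAN CONVERGENCE: THE CASE OF CONVEX PROFILES

Let $\Pi(X)$ consist of those $g\in\mathcal L(X)$ with $\mu^*(g)<\infty$ whose profiles $m_g(x,\cdot)$ are all convex. Convexity of the norm gives $\Gamma(X)\subset\Pi(X)$. The class also contains the following functions, where $C$ is any nonempty closed set:

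- the indicator function $\delta_C$;
- $\varphi(d(\cdot,C))$ for convex nondecreasing $\varphi:[0,\infty)\to\mathbb R$, with profiles $\varphi((d(x,C)-r)^+)$;
- $\psi(\|\cdot\|)$ for continuous convex nonincreasing $\psi:[0,\infty)\to\mathbb R$, with profiles $\psi(\|x\|+r)$.

On this class the comparison of (R) with Wijsman convergence is a one-dimensional matter.

**Lemma 2.1.** *Every $f\in\Pi(X)$ satisfies* (C), *with a single cone.*

*Proof.* Let $m=m_f(x,\cdot)$, $0<r<s$ and $t<t'<m(s)$. The function $m$ is proper and convex, and $m\ge m(s)$ near $r$. Hence it has an affine minorant $\rho\mapsto t'-\lambda(\rho-r)$. Here $\lambda\ge0$, since $m$ is nonincreasing and finite for large $\rho$.

By (1.1), $f(x,\mu)\ge t'+\lambda r$ for all $\mu>\lambda$; in particular $\lambda\ge\mu^*$. Choose $\mu>\lambda$ with $t+\mu r<t'+\lambda r$. Then $t+\mu r-\mu\|\cdot-x\|$ is a cone under $f$, and it is at least $t$ on $B(x,r)$. ∎

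**Lemma 2.2.** *If every $f_\alpha$ belongs to $\Pi(X)$, then* (U) *and* (L) *imply* (G).

*Proof.* Fix $x\in\operatorname{dom}f$ and $\mu>\lambda>\mu^*$. Write $m_\alpha=m_{f_\alpha}(x,\cdot)$ and $a=f(x)+1$. Choose $R>1$ so large that
$$b:=f(x,\lambda)-\lambda(R+1)-1\ge a-\mu(R-1).$$
By (U), eventually $m_\alpha(1)\le a$. By (L) and (1.1), eventually $m_\alpha(R)\ge b$. The chord of $m_\alpha$ over $[1,R]$ then has slope at least $-\mu$, so convexity gives $m_\alpha(\rho)\ge b-\mu(\rho-R)$ for $\rho\ge R$. Also $m_\alpha\ge b$ on $[0,R]$. Hence $f_\alpha(x,\mu)\ge b$, and $f_\alpha(0,\mu)\ge b-\mu\|x\|$. ∎

These two lemmas, Lemma 1.1 and Proposition 1.3 prove the following.

**Theorem 2.3.** *Let $f\in\Pi(X)$ and let $\{f_\alpha\}$ be a net in $\mathcal L(X)$. Then* (R) *holds if and only if* (G) *holds and $f_\alpha$ converges Wijsman to $f$ for the box norm. If the net lies in $\Pi(X)$, then* (G) *may be omitted.*

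## 3. A CHARACTERIZATION OF WIJSMAN CONVERGENCE TO A CONVEX FUNCTION

In this section $f\in\Gamma(X)$, while the $f_\alpha\in\mathcal L(X)$ are arbitrary. No growth condition is imposed.

For $y_0\in X^*$, let $\mathcal V(y_0)$ be the family of sets
$$V(y_0,E,\eta)=\{y\in X^*:\|y\|\le\|y_0\|+\eta,\ \|(y-y_0)|_E\|\le\eta\},$$
where $E\subset X$ is a finite-dimensional subspace and $\eta>0$. The dual norm is $w^*$-lower semicontinuous. Therefore a net $y_\beta$ is eventually in each of these sets if and only if $y_\beta\xrightarrow{w^*}y_0$ and $\|y_\beta\|\to\|y_0\|$. We consider three conditions.

$(\mathrm{AB}_1)$ If $x_0\in\operatorname{dom}\partial f$, then $d((x_0,f(x_0)),\operatorname{epi}f_\alpha)\to0$.

$(\mathrm{AB}_2^*)$ If $y_0\in\operatorname{range}\partial f$, $V\in\mathcal V(y_0)$ and $\varepsilon>0$, then eventually there is a $y\in V$ with $f_\alpha^*(y)\le f^*(y_0)+\varepsilon$.

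$(\mathrm{AB}_2^\flat)$ If $y_0\in\operatorname{range}\partial f$, $V\in\mathcal V(y_0)$ and $\varepsilon,R>0$, then eventually the following holds: for each $z\in B_R$ there is a $y\in V$ with
$$y(z)-f_\alpha(z)\le f^*(y_0)+\varepsilon .$$

When $X$ is separable, the filter generated by $\mathcal V(y_0)$ has a countable base. A diagonal argument then shows that, for sequences, the first two conditions are those of [BV2]. Clearly $(\mathrm{AB}_2^*)$ implies $(\mathrm{AB}_2^\flat)$.

Let $N$ be an equivalent norm on $X\times\mathbb R$, with dual norm $N^*$. For a net $y_\beta\xrightarrow{w^*}y$, consider the statements
$$\text{(i) }\|y_\beta\|\to\|y\|,\qquad\text{(ii) }N^*(y_\beta,-1)\to N^*(y,-1).$$
We call $N$ *admissible* if (i) always implies (ii), and *strictly admissible* if (i) and (ii) are always equivalent.

The norm $\|(\|x\|,t)\|_p$ is admissible for $1\le p\le\infty$ and strictly admissible for $1<p\le\infty$. If the norm of $X^*$ is $w^*$-Kadec, every $N$ is admissible. In [BV2], $N$ is called *compatible* if, for $w^*$-convergent sequences, (i) implies $N^*(y_n,t)\to N^*(y,t)$ for every $t$. When $X$ is separable, compatible norms are therefore admissible.

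We will use two standard consequences of the Brøndsted–Rockafellar theorem.

- Each $x\in\operatorname{dom}f$ is a limit of points $x_n\in\operatorname{dom}\partial f$ with $f(x_n)\to f(x)$ [Ph, Theorem 3.17].
- Each $y\in\operatorname{dom}f^*$ is a norm limit of functionals $y_n\in\operatorname{range}\partial f$ with $f^*(y_n)\to f^*(y)$ [AB, Proposition 4.3].

The following separation lemma is also standard.

**Lemma 3.1.** *Let $W\subset X\times\mathbb R$ be nonempty, bounded and convex, and let $0<r<d(W,\operatorname{epi}f)$, distances being measured by $N$. Then some $y_0\in\operatorname{range}\partial f$ satisfies*
$$\inf_W\,(y_0,-1)-f^*(y_0)>rN^*(y_0,-1).$$

*Proof.* The separation theorem gives $\Lambda=(y,-s)$ with $\inf_W\Lambda-\sup_{\operatorname{epi}f}\Lambda>rN^*(\Lambda)$. Necessarily $s\ge0$. Since $W$ is bounded, the inequality survives the addition of a small positive multiple of $(y_1,-1)$, where $y_1\in\operatorname{dom}f^*$. So we may assume $s>0$, and then $s=1$. Now $\sup_{\operatorname{epi}f}\Lambda=f^*(y)$, and we approximate $y$ by the second fact above. ∎

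The next theorem extends [BV2, Theorem 3.1], whose argument we follow in part (a). For convex sets, part (b) is obtained by separating a compact set from the whole approximating set, as in [BV1]. That is no longer possible. We treat one point of $\operatorname{epi}f_\alpha$ at a time, and control the resulting functional by taking the compact set very large.

**Theorem 3.2.** *Let $f\in\Gamma(X)$, let $\{f_\alpha\}$ be a net in $\mathcal L(X)$, and let $N$ be an equivalent norm on $X\times\mathbb R$.*

(a) *If $N$ is admissible and $(\mathrm{AB}_1)$ and $(\mathrm{AB}_2^\flat)$ hold, then $f_\alpha$ converges Wijsman to $f$ for $N$.*

(b) *If $N$ is strictly admissible and $f_\alpha$ converges Wijsman to $f$ for $N$, then $(\mathrm{AB}_1)$ and $(\mathrm{AB}_2^\flat)$ hold.*

*Proof.* (a) The set of points $P$ with $d(P,\operatorname{epi}f_\alpha)\to0$ is closed and stable under upward translation. So $(\mathrm{AB}_1)$ and the first fact above give (U), and hence (1.2).

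Let $Q=(x,t)$ and $0<r<d(Q,\operatorname{epi}f)$. Take $y_0$ from Lemma 3.1 with $W=\{Q\}$. By admissibility, there are $\varepsilon>0$ and $V\in\mathcal V(y_0)$ such that
$$y(x)-t-f^*(y_0)-\varepsilon>rN^*(y,-1)\qquad\text{for all }y\in V.\tag{3.1}$$
Choose $R$ such that $N(Q-(z,u))\le r$ implies $z\in B_R$. By $(\mathrm{AB}_2^\flat)$, eventually each $P=(z,u)\in\operatorname{epi}f_\alpha$ with $z\in B_R$ admits a $y\in V$ with $y(z)-u\le f^*(y_0)+\varepsilon$. Then (3.1) gives $(y,-1)(Q-P)>rN^*(y,-1)$, so $N(Q-P)>r$. Thus $d(Q,\operatorname{epi}f_\alpha)\ge r$ eventually.

(b) Condition $(\mathrm{AB}_1)$ is immediate. Fix $y_0,V,\varepsilon,R$ as in $(\mathrm{AB}_2^\flat)$, and put
$$\Lambda_0=(y_0,-1),\qquad\kappa=N^*(\Lambda_0),\qquad\sigma=f^*(y_0).$$
Since $\Lambda_0\le\sigma$ on $\operatorname{epi}f$,
$$\kappa\,d(Q,\operatorname{epi}f)\ge\Lambda_0(Q)-\sigma\qquad\text{for all }Q\in X\times\mathbb R.\tag{3.2}$$

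We first reduce to a bounded set of points. Choose $T\ge R\|y_0\|+|\sigma|$ with $(T-\sigma)/\kappa>\sup_{z\in B_R}N(z,0)$. By (3.2) and Wijsman convergence at $(0,-T)$, eventually no point $(z,-T)$ with $z\in B_R$ lies in $\operatorname{epi}f_\alpha$. That is, $f_\alpha>-T$ on $B_R$. If $z\in B_R$ and $f_\alpha(z)>T$, then $y=y_0$ has the required property. The remaining points $P=(z,f_\alpha(z))$ lie in $B_R\times[-T,T]$, on which $N\le M$ for some constant $M$.

Next, there are a finite-dimensional subspace $F\subset X\times\mathbb R$ and a $\delta>0$ such that every $\Lambda$ with $N^*(\Lambda)\le\kappa$ and $\|(\Lambda-\Lambda_0)|_F\|\le\delta$ has the form
$$\Lambda=s(y,-1),\qquad\text{where }s>0,\quad y\in V,\quad(\sigma+\delta)/s\le\sigma+\varepsilon.\tag{3.3}$$
Here $F$ carries the norm $N$. Otherwise we could choose a net of exceptions indexed by the pairs $(F,\delta)$. It would converge $w^*$ to $\Lambda_0$, and its norms would tend to $\kappa$ by lower semicontinuity. Its terms would eventually be of the form $s(y,-1)$, with $s\to1$, $y\xrightarrow{w^*}y_0$ and $N^*(y,-1)\to\kappa$. Strict admissibility would give $\|y\|\to\|y_0\|$. Then (3.3) would hold eventually, a contradiction.

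Let $K$ be the closed ball of $F$ with center $0$ and radius $\rho=(\kappa M+|\sigma|+\delta)/\delta$. Distance functions are 1-Lipschitz, so they converge uniformly on the compact set $K$. By (3.2), eventually
$$\kappa N(Q-P)-\Lambda_0(Q)\ge-\sigma-\delta\qquad\text{for all }Q\in K,\ P\in\operatorname{epi}f_\alpha.\tag{3.4}$$
Fix such an $\alpha$ and one of the remaining points $P=(z,f_\alpha(z))$. The function $(Q,\Lambda)\mapsto\Lambda(Q-P)-\Lambda_0(Q)$ is affine and continuous in each variable on the product of $K$ and the $w^*$-compact ball $\{N^*\le\kappa\}$. For such a function on compact convex sets, the minimum and maximum may be interchanged [Fa]. Thus (3.4) provides a $\Lambda$ with $N^*(\Lambda)\le\kappa$ and
$$(\Lambda-\Lambda_0)(Q)\ge\Lambda(P)-\sigma-\delta\qquad\text{for all }Q\in K.$$
Taking $Q=0$ gives $\Lambda(P)\le\sigma+\delta$. The right side is at least $-\rho\delta$, so $\|(\Lambda-\Lambda_0)|_F\|\le\delta$. Hence (3.3) applies, and its functional $y\in V$ satisfies
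$$y(z)-f_\alpha(z)=\Lambda(P)/s\le\sigma+\varepsilon.\qquad∎$$

## 4. POINTWISE CONVERGENCE OF REGULARIZATIONS WITH A CONVEX LIMIT

We can now prove the main result.

**Theorem 4.1.** *Let $X$ be a Banach space, let $f\in\Gamma(X)$, and let $\{f_\alpha\}$ be any net of proper lower semicontinuous functions on $X$. The following are equivalent.*

(a) *$f_\alpha(\cdot,\mu)$ converges pointwise to $f(\cdot,\mu)$ for all $\mu>d(0,\operatorname{dom}f^*)$.*

(b) (G), $(\mathrm{AB}_1)$ *and* $(\mathrm{AB}_2^\flat)$ *hold.*

(c) (G) *holds, and $f_\alpha$ converges Wijsman to $f$ for every admissible norm.*

(d) (G) *holds, and $f_\alpha$ converges Wijsman to $f$ for some strictly admissible norm.*

*Moreover,* (b), (c) *and* (d) *remain equivalent to one another when* (G) *is deleted from all three.*

*Proof.* Theorem 3.2 gives (b) ⇒ (c) and (d) ⇒ (b). The box norm is strictly admissible, so (c) ⇒ (d). None of these steps uses (G). In particular, each of (b), (c), (d) is equivalent to (G) together with Wijsman convergence for the box norm. Since $f\in\Pi(X)$, Theorem 2.3 shows that this is equivalent to (a). ∎

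For sequences on a separable space, the next corollary gives back [BV2, Theorem 4.1].

**Corollary 4.2.** *If in addition every $f_\alpha$ is convex, then* (a)–(d) *remain equivalent when* (G) *is deleted, and $(\mathrm{AB}_2^\flat)$ may be replaced by $(\mathrm{AB}_2^*)$.*

*Proof.* Lemmas 1.1 and 2.2 dispose of (G). It remains to deduce $(\mathrm{AB}_2^*)$ from (a), which we do by the sandwich argument of [BV2].

Let $y_0\in\partial f(x_0)$, $V=V(y_0,E,\eta)$ and $\varepsilon>0$. We may assume $x_0\in E$. Put $\mu=\|y_0\|+\eta>\mu^*$, $\ell=y_0-f^*(y_0)$ and $K=x_0+B_E$. Then $\ell\le f(\cdot,\mu)$, with equality at $x_0$. Given $\delta>0$, uniform convergence on $K$ shows that eventually
$$f_\alpha(\cdot,\mu)\ge\ell-\delta\ \text{ on }K,\qquad f_\alpha(x_0,\mu)\le\ell(x_0)+\delta .$$
As $f_\alpha(\cdot,\mu)$ is convex and continuous, the Hahn–Banach theorem gives a continuous affine function $y-b$ that is at most $f_\alpha(\cdot,\mu)$ on $X$ and at least $\ell-\delta$ on $K$. Hence $\|y\|\le\mu$ and $f_\alpha^*(y)\le b$.

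The function $y-b-\ell$ is at least $-\delta$ on $K$ and at most $\delta$ at $x_0$. Therefore
$$\|(y-y_0)|_E\|\le2\delta,\qquad b\le f^*(y_0)+2\delta\|x_0\|+\delta .$$
For small $\delta$ we obtain $y\in V$ and $f_\alpha^*(y)\le f^*(y_0)+\varepsilon$. ∎

The next result shows that the order of the quantifiers in $(\mathrm{AB}_2^\flat)$ matters. It also extends the slice convergence part of [BV2, Corollary 4.5] to nonconvex nets.

**Corollary 4.3.** *For a Banach space $X$, the following are equivalent.*

(a) *The dual norm is $w^*$-Kadec.*

(b) *Whenever $f\in\Gamma(X)$ and a net in $\mathcal L(X)$ satisfy* (R), *the functional $y$ in $(\mathrm{AB}_2^\flat)$ can be chosen independently of $z\in B_R$.*

(c) *Whenever $f\in\Gamma(X)$ and a net in $\mathcal L(X)$ satisfy* (R), *we have $d(W,\operatorname{epi}f_\alpha)\to d(W,\operatorname{epi}f)$, in the box norm, for every nonempty bounded convex $W\subset X\times\mathbb R$.*

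*Proof.* Assume (a) and (R). Given $y_0\in\operatorname{range}\partial f$ and $\varepsilon,R>0$, some $V\in\mathcal V(y_0)$ lies within distance $\varepsilon/(2R)$ of $y_0$. Applying $(\mathrm{AB}_2^\flat)$ with $\varepsilon/2$, we find that eventually
$$y_0-f_\alpha\le f^*(y_0)+\varepsilon\quad\text{on }B_R.\tag{4.1}$$
This proves (b).

For (c), let $0<r<d(W,\operatorname{epi}f)$, and take $y_0$ from Lemma 3.1. Choose $\varepsilon>0$ smaller than the difference between the two sides of the inequality there. Choose $R$ so that all points within $r$ of $W$ lie in $B_R\times\mathbb R$. By (4.1), eventually none of these points belongs to $\operatorname{epi}f_\alpha$. Together with (1.2), this proves (c).

If (a) fails, there are $\delta>0$ and a net $y_\alpha\xrightarrow{w^*}y_0$ in $S_{X^*}$, with $y_0\in S_{X^*}$ and $\|y_\alpha-y_0\|>\delta$. Let $f=y_0$ and $f_\alpha=\min\{y_0,y_\alpha\}$. Here $\mu^*=1$, and the $f_\alpha$ are 1-Lipschitz and converge pointwise to $f$. So (R) holds. Choose $w_\alpha\in B_X$ with $(y_0-y_\alpha)(w_\alpha)>\delta$. Then
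$$f_\alpha(w_\alpha)+f_\alpha(-w_\alpha)<-\delta .$$
Thus $\sup_{B_X}(y-f_\alpha)>\delta/2$ for every $y\in X^*$, while $f^*(y_0)=0$. So (b) fails. The set $W=\{(z,y_0(z)-\delta):z\in B_X\}$ meets every $\operatorname{epi}f_\alpha$ and has positive distance from $\operatorname{epi}f$. So (c) fails too. ∎

*Remark 4.4.* The two classes of norms cannot be enlarged. Let $y_\beta\xrightarrow{w^*}y$, and regard these functionals as members of $\Gamma(X)$. The regularization of $y_\beta$ equals $y_\beta$ if $\mu\ge\|y_\beta\|$, and $-\infty$ otherwise. So (R) is statement (i) of Section 3. On the other hand,
$$d((x,t),\operatorname{epi}y_\beta)=\frac{(y_\beta(x)-t)^+}{N^*(y_\beta,-1)},$$
so Wijsman convergence is statement (ii). Consequently, for nets in $\Gamma(X)$, (R) implies Wijsman convergence for $N$ exactly when $N$ is admissible. The two convergences are equivalent exactly when $N$ is strictly admissible.

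In [BV2], $N$ is called *separably compatible* if its restriction to $Z\times\mathbb R$ is compatible for every separable subspace $Z$. It was left open there whether every compatible norm has this property.

**Example 4.5.** Let $X=\ell_\infty$, and set
$$N^*(y,t)=\|y\|+\|y|_{c_0}\|+|t| .$$
This is an equivalent $w^*$-lower semicontinuous norm, so it is dual to a norm $N$ on $X\times\mathbb R$. Phillips's lemma [Di, Chapter VII] states that $\|y_n|_{c_0}\|\to0$ for every $w^*$-null sequence in $\ell_\infty^*$. Hence $N$ is compatible.

Let $Z$ be the space of convergent sequences. By the Hahn–Banach theorem, the dual of the restriction of $N$ to $Z\times\mathbb R$ is given by the same formula. The coordinate functionals converge $w^*$ in $Z^*$ to the limit functional, and all of these have norm one. Their restrictions to $c_0$ have norms $1$ and $0$ respectively. Thus $N$ is not separably compatible.

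Nor can $N$ be allowed in Theorem 4.1(c), even for convex sequences. Take $f=\|\cdot\|$ and $f_n(x)=\max_{k\le n}|x_k|$, the sequence used for another purpose in [CPS, Example 5.3]. Regularization multiplies each of these functions by $\min\{\mu,1\}$, so (R) holds. By Lemma 3.1 and (3.2), for $g=f$ or $g=f_n$,
$$d((x,0),\operatorname{epi}g)=\sup\{y(x)/N^*(y,-1):y\in\operatorname{dom}g^*\}.$$
Let $x=(1,1,\dots)$. For $g=f$, a Banach limit shows that the distance is at least $1/2$. For $g=f_n$, every $y\in\operatorname{dom}g^*$ satisfies $\|y|_{c_0}\|=\|y\|\le1$, so the distance is at most $1/3$.

## 5. NONCONVEX LIMITS AND THE GEOMETRY OF THE NORM

We return to a general limit $f\in\mathcal L(X)$ with $\mu^*<\infty$, and show first that Proposition 1.3 is exact. Finite coverings by balls are a familiar device for comparing Wijsman topologies (see [CLZ, Be1]). Here cones take the place of balls.

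**Theorem 5.1.** *For $f\in\mathcal L(X)$ with $\mu^*<\infty$, the following are equivalent.*

(a) *For every net in $\mathcal L(X)$,* (R) *is equivalent to* (G) *together with Wijsman convergence to $f$ for the box norm.*

(b) *$f$ satisfies* (C).

*If $X$ is separable, it suffices to consider sequences in* (a).

*Proof.* Proposition 1.3 gives (b) ⇒ (a). Suppose (C) fails for $x,r,s,t$. Direct the nonempty finite sets $\alpha$ of cones under $f$ by inclusion. For each $\alpha$, choose $z_\alpha\in B(x,r)$ with $c(z_\alpha)<t$ for all $c\in\alpha$, and put
$$f_\alpha=\min\{f,\ t+\delta_{\{z_\alpha\}}\}\in\mathcal L(X).$$
If $c=a-\mu\|\cdot-v\|$ belongs to $\alpha$, then $c\le f_\alpha\le f$, so $a\le f_\alpha(v,\mu)\le f(v,\mu)$. Since $a<f(v,\mu)$ is arbitrary, (R) holds. But $m_{f_\alpha}(x,r)\le t<m_f(x,s)$, so (L) fails, and with it Wijsman convergence.

If $X$ is separable, enumerate the cones under $f$ with $a$ and $\mu$ rational and $v$ in a countable dense set. Construct $f_n$ from the first $n$ of them. Then $f_n(v,\mu)\to f(v,\mu)$ for rational $\mu>\mu^*$ and a dense set of $v$, hence for all $v$. The remaining values of $\mu$ follow because $f_n(v,\cdot)$ is nondecreasing and the concave function $f(v,\cdot)$ is continuous on $(\mu^*,\infty)$. ∎

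Let $\mathcal C(X)$ be the class of all $f\in\mathcal L(X)$ with $\mu^*(f)<\infty$ that satisfy (C). Lemma 2.1 says that $\Pi(X)\subset\mathcal C(X)$. We now determine when $\mathcal C(X)$ is as small, or as large, as it can be.

The space $X$ is *octahedral* if for every finite $F\subset S_X$ and $\varepsilon>0$ there is a $u\in S_X$ with $\|v+u\|\ge2-\varepsilon$ for all $v\in F$; see [HLP] for equivalent definitions. Examples are $\ell_1$, $L_1[0,1]$ and $C[0,1]$. A Banach space has an equivalent octahedral norm if and only if it contains $\ell_1$ [Go].

**Theorem 5.2.** (a) *$\mathcal C(X)=\Pi(X)$ if and only if $X$ is octahedral.*

(b) *$\mathcal C(X)$ contains every $f\in\mathcal L(X)$ with $\mu^*(f)<\infty$ if and only if $X$ is finite-dimensional.*

*Proof.* (a) Suppose $X$ is octahedral. If $u,v\in S_X$ and $\|v+u\|\ge2-\varepsilon$, the triangle inequality gives $\|av+bu\|\ge a+b-\varepsilon\max\{a,b\}$ for $a,b\ge0$. So for any $v_1,\dots,v_k\in X$ and $r>0$ there are $u_n\in S_X$ with
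$$\|v_i+ru_n\|\to\|v_i\|+r\qquad(i=1,\dots,k).\tag{5.1}$$

Let $f\in\mathcal C(X)$, $x\in X$ and $m=m_f(x,\cdot)$. Given $0<r<s$ and $t<m(s)$, take cones $c_i=a_i-\mu_i\|\cdot-x_i\|$ from (C), and apply (5.1) to $v_i=x-x_i$. For some $i$ we have $c_i(x+ru_n)\ge t$ infinitely often. Hence $a_i-\mu_i(\|x-x_i\|+r)\ge t$. By the triangle inequality, $f(z)\ge c_i(z)\ge t+\mu_i(r-\|z-x\|)$ for all $z$, and therefore
$$m(\rho)\ge t+\mu_i(r-\rho)\qquad\text{for all }\rho\ge0.\tag{5.2}$$

Now let $0\le\rho_0<s<\rho_1$ with $m(\rho_0)<\infty$. Let $\ell$ be the affine function that agrees with $m$ at $\rho_0$ and $\rho_1$. For $\rho_0<r<s$ and $t<m(s)$, the right side of (5.2) is at most $\ell$ at both endpoints, so $t\le\ell(r)$. Letting $r\uparrow s$ and $t\uparrow m(s)$ gives $m(s)\le\ell(s)$. Thus $m$ is convex, and $f\in\Pi(X)$.

Suppose $X$ is not octahedral. Then there are a finite $F\subset S_X$ and an $\varepsilon\in(0,1)$ such that $\min_{v\in F}\|u+v\|\le2-\varepsilon$ for all $u\in S_X$. By convexity of the norm along rays, the same bound holds for $u\in B_X$. Put
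$$f(z)=-\min_{v\in F}\|z+v\| .$$
This function is 1-Lipschitz and has $\mu^*=1$. For $\eta>0$ and $v\in F$, the functions $-\eta-(1+\eta)\|\cdot+v\|$ are cones under $f$. Their maximum is $-\eta+(1+\eta)f$, which tends to $f$ uniformly on bounded sets as $\eta\downarrow0$. So $f\in\mathcal C(X)$.

However, $m=m_f(0,\cdot)$ satisfies $m(0)=-1$, $m(1)\ge-2+\varepsilon$ and $m(\rho)\le1-\rho$. Convexity would give $m(1)\le-2+2/\rho$ for all $\rho>1$, which is impossible. Hence $f\notin\Pi(X)$.

(b) Let $X$ be finite-dimensional, and let $x,r,s,t$ be as in (C). Since $f$ is lower semicontinuous and $\mu^*<\infty$, we have $f(z,\mu)\uparrow f(z)$ as $\mu\to\infty$. So for each $z\in B(x,r)$ some cone under $f$ exceeds $t$ at $z$, and hence near $z$. Compactness gives (C).

Conversely, let $f(z)=-\min\{1,(\|z\|-2)^+\}$, so that $\mu^*=0$ and $m_f(0,2)=0$. Suppose a cone $c=a-\mu\|\cdot-v\|$ under $f$ satisfies $c(z)\ge-1/7$ at some $z$. Then $-1/7\le a<f(v)\le0$, so $\|v\|<3$. Some point of norm $3$ lies within distance $3$ of $v$. Evaluating $c\le f$ there gives $a-3\mu\le-1$, so $\mu\ge2/7$. As $\mu\|z-v\|\le1/7$, we get $\|z-v\|\le1/2$.

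Thus (C), with $x=0$, $r=1$, $s=2$ and $t=-1/7$, yields a covering of $B_X$ by finitely many balls of radius $1/2$. This forces $X$ to be finite-dimensional. ∎

Theorem 4.1(c) involves all admissible norms, not just the box norm. For that stronger conclusion, convexity of the limit can be necessary.

**Theorem 5.3.** (a) *Let $X$ be an infinite-dimensional Hilbert space, $L_p[0,1]$ with $1<p<\infty$, or $\ell_p$ with $1<p\le2$, with its usual norm. Let $f\in\mathcal L(X)$ be weakly lower semicontinuous, with $\mu^*<\infty$. Then $f$ is convex if and only if every sequence in $\mathcal L(X)$ satisfying* (R) *converges Wijsman to $f$ for every admissible norm.*

(b) *In $\ell_p$ with $2<p<\infty$, the weakly lower semicontinuous nonconvex function $f=\delta_{\{h,-h\}}$, where $h=e_1+e_2$, has the convergence property in* (a).

*Proof.* All these spaces have uniformly convex duals, so every equivalent norm on $X\times\mathbb R$ is admissible.

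(a) One direction is contained in Theorem 4.1. For the other, we first show that each $h\in X$ admits a weakly null sequence $w_n$ with $\|w_n\|=\|h\|$ and
$$\liminf_n\|x+w_n\|\ge\tfrac12(\|x+h\|+\|x-h\|)\qquad\text{for all }x\in X.\tag{5.3}$$
By convexity of the $p$th power, it suffices to have $\lim_n\|x+w_n\|^p\ge\frac12(\|x+h\|^p+\|x-h\|^p)$, where $p=2$ in the Hilbert case.

In Hilbert space and in $\ell_p$, take $w_n=\|h\|e_n$, where $(e_n)$ is an orthonormal sequence or the unit vector basis. The limit is $\|x\|^p+\|h\|^p$. The required estimate follows from the parallelogram law, or from $|a+b|^p+|a-b|^p\le2(|a|^p+|b|^p)$ for $p\le2$.

In $L_p[0,1]$, take $w_n=r_nh$, where $r_n$ are the Rademacher functions. Both weak convergence and the estimate follow from the fact that $\int r_ng\to0$ for $g\in L_1$, together with the identity
$$|x+r_nh|^p=\tfrac12(1+r_n)|x+h|^p+\tfrac12(1-r_n)|x-h|^p .$$

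Suppose now that $f$ is not convex. Being lower semicontinuous, it is not midpoint convex. So there are $x_0,h\in X$ with
$$t:=\tfrac12\bigl(f(x_0+h)+f(x_0-h)\bigr)<f(x_0).$$
Put $f_n=\min\{f,\ t+\delta_{\{x_0+w_n\}}\}$. Then
$$f_n(x,\mu)=\min\{f(x,\mu),\ t+\mu\|x_0+w_n-x\|\}.$$
By (5.3), the lower limit of the second term is at least
$$\tfrac12\sum_{\pm}\bigl(f(x_0\pm h)+\mu\|x_0\pm h-x\|\bigr)\ge f(x,\mu).$$
So (R) holds.

Choose $t'$ with $t<t'<f(x_0)$. By weak lower semicontinuity, there are $y_1,\dots,y_k\in X^*$ such that $f(z)>t'$ whenever $\max_i|y_i(z-x_0)|<1$. Define
$$N(z,u)=\max\Bigl\{\frac{\|z\|}{2\|h\|},\ |y_1(z)|,\dots,|y_k(z)|,\ \frac{|u|}{t'-t}\Bigr\}.$$
For this equivalent norm, $d((x_0,t),\operatorname{epi}f)\ge1$, whereas $d((x_0,t),\operatorname{epi}f_n)\le N(w_n,0)\to1/2$. So Wijsman convergence fails.

(b) Suppose a sequence $f_n$ satisfies (R) but does not converge Wijsman to $f$ for some equivalent norm $N$. By Lemma 1.2(a) and (1.2), after passing to a subsequence there are a point $Q$ and points $(z_n,t_n)\in\operatorname{epi}f_n$ with
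$$\lim_nN((z_n,t_n)-Q)<d(Q,\operatorname{epi}f).$$
We may assume that $z_n\to z$ weakly, $t_n\to t$ and $\|z_n-z\|\to\rho$. Since $N$ is weakly lower semicontinuous, $(z,t)\notin\operatorname{epi}f$.

In $\ell_p$ we have $\|z_n-x\|^p\to\|z-x\|^p+\rho^p$ for every $x$. As $\mu^*=0$ and $f_n(x,\mu)\le t_n+\mu\|z_n-x\|$, condition (R) gives
$$\mu\min_\pm\|x\pm h\|\le t+\mu(\|z-x\|^p+\rho^p)^{1/p}\qquad(x\in X,\ \mu>0).$$
Letting $\mu\downarrow0$ shows that $t\ge0$, so $z\ne\pm h$. Letting $\mu\to\infty$ and writing $x=z+v$, we get
$$\min_\pm\|v+z\pm h\|^p-\|v\|^p\le\rho^p\qquad\text{for all }v\in X.\tag{5.4}$$

If $z\notin[-h,h]$, choose $y\in S_{X^*}$ and $\gamma>0$ with $y(z\pm h)\ge\gamma$, and choose $u\in S_X$ with $y(u)=1$. For $v=Tu$ with $T>0$, the left side of (5.4) is at least $(T+\gamma)^p-T^p$, which is unbounded.

If $z=\theta h$ with $|\theta|<1$, take $v=T(e_1-e_2)$. For either of the nonzero numbers $\gamma=\theta\pm1$,
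$$\|v+\gamma h\|^p-\|v\|^p=|T+\gamma|^p+|T-\gamma|^p-2T^p\ge2(T^2+\gamma^2)^{p/2}-2T^p\ge p\gamma^2T^{p-2}.$$
This is unbounded because $p>2$. Both cases contradict (5.4). ∎

*Remark 5.4.* Weak lower semicontinuity cannot be dropped from Theorem 5.3(a). The function $f=-\|\cdot\|$ is a uniform limit, on bounded sets, of cones under $f$. So for each $\varepsilon,R>0$, condition (R) gives $f_\alpha\ge f-\varepsilon$ on $B_R$ eventually. Together with (U), this implies Wijsman convergence for every equivalent norm.

## REFERENCES

[AB] H. Attouch and G. Beer, On the convergence of subdifferentials of convex functions, *Arch. Math.* **60** (1993), 389–400.

[Be1] G. Beer, *Topologies on Closed and Closed Convex Sets*, Kluwer, Dordrecht, 1993.

[Be2] G. Beer, Lipschitz regularization and the convergence of convex functions, *Numer. Funct. Anal. Optim.* **15** (1994), 31–46.

[BV1] J. M. Borwein and J. D. Vanderwerff, Dual Kadec–Klee norms and the relationships between Wijsman, slice and Mosco convergence, *Michigan Math. J.* **41** (1994), 371–387.

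[BV2] J. M. Borwein and J. D. Vanderwerff, Convergence of Lipschitz regularizations of convex functions, *J. Funct. Anal.* **128** (1995), 139–162.

[CLZ] C. Costantini, S. Levi and J. Zieminska, Metrics that generate the same hyperspace convergence, *Set-Valued Anal.* **1** (1993), 141–157.

[CPS] R. Correa, P. Pérez-Aros and J. P. Santander, Duality for the Γ-convergence of convex functions, arXiv:2509.21863.

[Di] J. Diestel, *Sequences and Series in Banach Spaces*, Springer, New York, 1984.

[Fa] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.

[FL] S. Fitzpatrick and A. S. Lewis, Weak-star convergence of convex sets, *J. Convex Anal.* **13** (2006), 711–719.

[Go] G. Godefroy, Metric characterization of first Baire class linear forms and octahedral norms, *Studia Math.* **95** (1989), 1–15.

[HLP] R. Haller, J. Langemets and M. Põldvere, On duality of diameter 2 properties, *J. Convex Anal.* **22** (2015), 465–483.

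[La] M. Lassonde, Subdifferential stability and subdifferential sum rules, arXiv:1812.11464.

[Ph] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, Lecture Notes in Math. 1364, Springer, Berlin, 1989.

[Za] D. Zagrodny, On the weak* convergence of subdifferentials of convex functions, *J. Convex Anal.* **12** (2005), 213–219.
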